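# Self-Fulfilling Relative Arbitrage in an Extended Mean Field System

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the relative arbitrage game of Yang and Ichiba, the market coefficients depend on the investors' aggregate holdings. We ask whether the investors can create the arbitrage they pursue, in a market with bounded volatility that is free of arbitrage when they hold the index.

Suppose first that short sales are allowed and that the feedback depends on the investors' relative size and active position. Under regularity and nondegeneracy conditions, an integral test decides between two cases. Either indexing is the only equilibrium, or, for every horizon and every $p\in(0,1]$, there is a strong equilibrium in which the market is replicated from the fraction $p$ of its value. For CAPM feedback with coefficient $\lambda$, the second case occurs exactly when $\lambda\ge 1/2$.

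For constant volatility we treat two further models. Under positive, state-dependent linear price pressure, it suffices that the threshold be met at a single state. If it is met throughout an open set on which the pressure coefficient is bounded, a Markovian equilibrium keeps market weights that start in this set inside it. This is also a Nash equilibrium with any $N\ge2$ players. For long-only investors facing monotone stock-by-stock pressure that is bounded above, the same dichotomy holds, and arbitrage can be created exactly when the pressure is unbounded below.

## 1 Introduction

We consider a continuum of money managers, each of whom must match a benchmark at time $T$ using as little initial capital as possible. The benchmark combines the market index with the average wealth of the managers, and their aggregate holdings enter the coefficients of the market. Yang and Ichiba [1] introduced this game as a mean field version of the optimal arbitrage problem of Fernholz and Karatzas [3]. They describe optimal arbitrage by a Cauchy problem built from volatility terms alone, and they give sufficient conditions for a unique equilibrium.

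The feedback raises a question that has no counterpart for a single small investor. Suppose the market has no arbitrage when the managers hold the index. *Can there be another equilibrium, in which their pursuit of an arbitrage is what creates it?* We call such an equilibrium self-fulfilling. It is more than a manipulation by a cartel, because each manager takes prices as given and must be unable to reach the target more cheaply.

We answer the question in three settings. Firstly, for feedback through the size and active position of the managers, acting on both drift and volatility, Theorem 3.2 gives a necessary and sufficient condition. The condition does not involve the horizon, the benchmark or the preferences. Secondly, for linear price pressure with constant volatility, Theorem 4.1 shows that one sufficiently sensitive state of the market is enough. Theorem 4.2 then shows how the drift can matter although it is absent from the Cauchy problem: it selects the domain. In particular, market diversity can be enforced by the investors who profit from it. Thirdly, Theorem 5.1 gives a necessary and sufficient condition in a model with long-only portfolios.

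The table lists some consequences. Here the covariance $\alpha$ is constant, $\mu$ is the market portfolio, $\pi$ is the managers' aggregate portfolio, and $H$ is their active position as a fraction of total capitalization.

| Expected returns | Portfolios | Self-fulfilling arbitrage exists |
|---|---|---|
| $\lambda\alpha\pi$, $\lambda>0$ | unconstrained | iff $\lambda\ge1/2$ |
| $b(H)$, continuous, $h^\top b(h)\ge0$ | unconstrained | iff $\limsup_{\lvert h\rvert\to\infty} h^\top b(h)/\lvert h\rvert^2=\infty$ |
| $\lambda(\pi_i/\mu_i-1)$ | unconstrained | for every $\lambda>0$ |
| $\phi(\pi_i/\mu_i)$, with $\phi$ as in Section 5 | long-only | iff $\phi(0+)=-\infty$ |

### 1.1 Related work

**Relative arbitrage with interacting investors.** The closest works are [1] and its finite-player counterpart [2]. The uniqueness theorem in [1] assumes Lipschitz coefficients, a compact portfolio set, a stability estimate and a smallness condition. Our results do not contradict it, since Sections 3 and 4 drop compactness and Section 5 allows a singular drift. To our knowledge, neither multiple equilibria nor an exact criterion for the creation of arbitrage has been obtained for this game. Itkin [10] shows that relative arbitrage can persist under price impact. Becherer, Hesse and Tangpi [13] obtain a superhedging mean field game as a limit of portfolio games.

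**Markets with arbitrage.** One can produce arbitrage by an absolutely continuous change of measure that removes an event. This idea is due to Delbaen and Schachermayer [5] and is developed in [3, 6, 7, 8]. Diverse markets can also be built from singular drifts [4]. In those constructions the modeller prescribes the conditioning or the singularity. Here the coefficients are fixed, and the excluded event depends on the equilibrium. Hugonnier [9] obtains bubbles and multiple equilibria from portfolio constraints in an exchange economy. Hedging and manipulation by a large trader are studied in [11, 12].

**Control to a goal.** Our test is related to continuous-time gambling theory. The roles of the drift-to-variance ratio and of the minimal expected time to reach a goal are known from [14, 15, 16]. We also need the goal to be reached surely before a deadline, by a strategy that is a minimal superhedge in the market it generates. Section 5 uses the duality for constrained hedging of [18] and a barrier solution of the type found in [17].

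### 1.2 Organization

Section 2 sets up the market. Section 3 defines equilibrium and states the test. Section 4 treats linear price pressure and finite player games, and Section 5 treats long-only investors. Section 6 discusses limitations. The theorems are proved in Appendix A.

### 1.3 Notations

| Notation | Description | Defined in |
|---|---|---|
| $S,\ \mu$ | Total capitalization, market weights | Section 2.1 |
| $\bar V,\ Z,\ \pi$ | Aggregate wealth, holdings and portfolio | Section 2.3 |
| $Y,\ H$ | Relative size and active position of the investors | Section 2.3 |
| $\mathbb P^0,\ L$ | Reference measure, deflator | Section 2.3 |
| $\kappa,\ p$ | Terminal size, cost of an equilibrium | Section 3.1 |
| $m,\ v$ | Drift and variance rate of $Y$ | Section 3.2 |

## 2 The Market Model

### 2.1 Capitalizations

Fix $n\ge2$ and $T>0$. Let $B$ be an $n$-dimensional Brownian motion with its augmented filtration. The capitalizations start from positive constants and satisfy
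$$
dX_i=X_i\Big(\beta_i\,dt+\sum_{k=1}^n\sigma_{ik}\,dB_k\Big),\qquad \int_0^T|\sigma^{-1}\beta|^2dt<\infty\quad\text{a.s.},\tag{2.1}
$$
where $\sigma$ is bounded and invertible. Write $\alpha=\sigma\sigma^\top$, $S=\sum_iX_i$ and $\mu=X/S$. The weights $\mu$ lie in the open simplex $\Delta$. Let $\mathbb H=\{h\in\mathbb R^n:\sum_ih_i=0\}$.

### 2.2 Investors

A *wealth process* on $[t,T]$ is a nonnegative process $V$ with progressively measurable dollar holdings $z$ such that
$$
V=\sum_iz_i,\qquad dV=\sum_iz_i\frac{dX_i}{X_i},\qquad \int_t^T|\sigma^\top z|^2ds<\infty .
$$
Thus investors are fully invested, as in [1]. Short positions are allowed except in Section 5.

The *relative wealth* $U=V/S$ and the *active position* $k=z/S-U\mu\in\mathbb H$ satisfy
$$
dU=k^\top(\beta-\alpha\mu)\,dt+k^\top\sigma\,dB.\tag{2.2}
$$
Conversely, every nonnegative solution of (2.2) with $k\in\mathbb H$ defines a wealth process.

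A wealth process $V^*$ on $[0,T]$ is the *minimal superhedge* of a claim $\Xi$ if $V^*(T)\ge\Xi$ and if, for every $t$, we have $V^*(t)\le V(t)$ for all wealth processes $V$ on $[t,T]$ with $V(T)\ge\Xi$. As in [1, Definition 3.1], optimality is required at every starting time.

### 2.3 Interacting market system

Let $\bar V>0$ and $Z$ be the average wealth and holdings of the investors. Put
$$
Y=\bar V/S,\qquad \pi=Z/\bar V,\qquad H=Y(\pi-\mu)\in\mathbb H .
$$
These are functions of $(X,Z)$. We take the coefficients to be
$$
\sigma=\sigma(Y,H),\qquad \beta=b(\mu,Y,H)+\sigma(Y,H)\,\theta^0(\mu),\tag{2.3}
$$
where the baseline price of risk $\theta^0$ is bounded and locally Lipschitz. We do not prescribe dynamics for $Z$. A *collective strategy* is a solution of (2.1) and (2.3) in which $\bar V$ is a positive wealth process with holdings $Z$.

By Girsanov's theorem, $B^0=B+\int(\theta^0-\sigma^\top\mu)\,dt$ is a Brownian motion under a measure $\mathbb P^0\sim\mathbb P$. Equation (2.2) becomes
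$$
dU=k^\top(b\,dt+\sigma\,dB^0).\tag{2.4}
$$
Let $L$ be the stochastic exponential of $-\int(\sigma^{-1}b)^\top dB^0$. For every relative wealth $U$, the product $LU$ is a nonnegative $\mathbb P^0$-local martingale.

## 3 Mean Field Games and self-fulfilling arbitrage

### 3.1 Equilibrium

Each investor has a preference $c\in\mathbb R$, drawn independently of $B$. The benchmark is $\mathcal V=\delta S+(1-\delta)\bar V$ with $\delta\in(0,1]$. We write $\bar e=\mathbb E[e^c]<\infty$, assume $(1-\delta)\bar e<1$ throughout, and set
$$
\kappa=\frac{\delta\bar e}{1-(1-\delta)\bar e}.
$$

**Definition 3.1** (Strong mean field equilibrium). An equilibrium consists of a market $X$ and wealth processes $V^c$, all adapted to the filtration of $B$, such that:

1. $X$ solves (2.1) and (2.3), where $\bar V>0$ and $Z$ are the averages over $c$ of $V^c$ and its holdings;
2. in this market, $V^c$ is the minimal superhedge of $e^c\mathcal V(T)$ for each $c$.

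**Proposition 3.1.** *The following statements hold both with short sales and with long-only wealth processes.*

*(a) Equilibria correspond to collective strategies in which $\bar V$ is the minimal superhedge of $\kappa S(T)$, through $V^c=e^c\bar V/\bar e$. In every equilibrium, $Y\le\kappa$ and $Y(T)=\kappa$.*

*(b) A collective strategy with $Y(T)=\kappa$ and $\kappa\,\mathbb E^0[L(T)]\ge Y(0)$ is an equilibrium.*

We call $p=Y(0)/\kappa\in(0,1]$ the *cost* of the equilibrium. Every investor outperforms the market by the sure factor $1/p$. The optimal arbitrage quantity of [1] is
$$
\frac{V^c(0)}{\mathcal V(0)}=\frac{e^cp}{1-(1-\delta)\bar e\,(1-p)}.
$$

In all our models $b(\mu,\kappa,0)$ is constant. Hence $Y\equiv\kappa$, $H\equiv0$ is an equilibrium, which we call the *index equilibrium*. Its price of risk is bounded, so it admits no arbitrage. It is the only equilibrium with $Y\equiv\kappa$, because this identity forces $H=0$ a.e. and then determines $X$. An equilibrium with $p<1$ is called *self-fulfilling*.

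### 3.2 An integral test

In this section $b=b(y,h)$. Under $\mathbb P^0$, the drift and variance rate of $Y$ are
$$
m(y,h)=h^\top b(y,h),\qquad v(y,h)=|\sigma(y,h)^\top h|^2 .
$$

**Assumption 1.** The functions $b$ and $\sigma$ are continuous on $(0,\infty)\times\mathbb H$ and locally Lipschitz in $y$ for each $h$. Moreover:

1. $v(y,h)\to\infty$ as $|h|\to\infty$, locally uniformly in $y$;
2. for each $y$, the set $\{h:m(y,h)\ge0\}$ is unbounded.

The first condition says that large positions carry large risk. The second holds, for example, whenever the feedback never works against the investors' own position.

For $y,q>0$ define
$$
G(y,q)=\sup_{h\in\mathbb H\setminus\{0\}}\frac{2\,(q\,m(y,h)-1)^+}{v(y,h)}\in[0,\infty].
$$
Let $G_k$ be the same supremum over $1/k\le|h|\le k$. It is continuous, nondecreasing in $q$, and Lipschitz in $q$ locally uniformly in $y$. For $a,\varepsilon>0$, let $q^k_{a,\varepsilon}$ solve
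$$
-q'=G_k(y,q)\ \text{ on }(0,a],\qquad q(a)=\varepsilon .
$$
These solutions increase with $k$ to a limit $q_{a,\varepsilon}$ with values in $(0,\infty]$. By monotone convergence, wherever the limit is finite it satisfies
$$
q(y)=\varepsilon+\int_y^aG(s,q(s))\,ds.\tag{3.1}
$$
By comparison, it lies below every other solution of (3.1).

**Theorem 3.2** (Dichotomy). *Let short sales be allowed and let Assumption 1 hold. Consider the condition*
$$
\int_0^aq_{a,\varepsilon}(y)\,dy=\infty\qquad\text{for all }a,\varepsilon>0.\tag{SF}
$$

*(i) If (SF) fails, the index equilibrium is the only equilibrium.*

*(ii) If (SF) holds, every $p\in(0,1]$ is the cost of an equilibrium.*

Condition (SF) does not involve $T$, $\delta$, $X(0)$, $\theta^0$ or the law of $c$. The uniqueness in (i) is among all equilibria, Markovian or not.

The test has the following meaning. If the investors' relative wealth had a positive floor, one of them could remove the floor and hedge more cheaply. So in a self-fulfilling equilibrium they must risk coming arbitrarily close to ruin, and their own price pressure must bring them back before the deadline. Condition (SF) says that such a recovery can be made arbitrarily fast.

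### 3.3 Examples

**Example 3.1** (Power laws and CAPM). Let $\sigma$ be constant and
$$
b(y,h)=\lambda y^{-\gamma}|\sigma^\top h|^{r-1}\alpha h,\qquad\lambda,r>0,\quad\gamma\ge0,
$$
with $b(y,0)=0$. Then $m=\lambda y^{-\gamma}v^{(1+r)/2}$, and there are three cases.

- If $r>1$, then $G=\infty$ and (SF) holds.
- If $r=1$, then $G=2\lambda y^{-\gamma}q$. Thus (SF) holds exactly when $\gamma>1$, or when $\gamma=1$ and $\lambda\ge1/2$.
- If $r<1$, then $G=C(y^{-\gamma}q)^{2/(1+r)}$ for a constant $C>0$. When $2\gamma\ge1+r$, every solution of (3.1) blows up at a positive level. Otherwise solutions with small $\varepsilon$ are bounded. Thus (SF) holds exactly when $2\gamma\ge1+r$.

The choice $r=\gamma=1$, $\theta^0=\lambda\sigma^\top\mu$ gives $\beta=\lambda\alpha\pi$. This is the CAPM with the investors' portfolio as the priced factor, and its threshold is $\lambda=1/2$.

**Example 3.2** (Pressure from dollar positions). Let $\sigma$ be constant and let $b=b(h)$ satisfy Assumption 1. If $\limsup_{|h|\to\infty}h^\top b(h)/|h|^2=\infty$, then $G=\infty$ and (SF) holds. Otherwise $m\le C(v+\sqrt v)$, so $G\le C'(q+q^2)$, and (SF) fails for small $a$.

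**Example 3.3** (Lipschitz coefficients). Let $\beta=b$ be a constant vector whose entries are not all equal, and let
$$
\sigma=gI,\qquad g=\Big(1+\frac{|h|^2}{1+y^2}\Big)^{-\gamma/2},\qquad0\le\gamma<1 .
$$
As a function of $(x,z)$, the factor $g\le1$ has gradient bounded by $C/\sum_ix_i$. Hence the coefficients $x_i\beta_i$ and $x_i\sigma_{ik}$ are globally Lipschitz in $(x,z)$.

For $y\le1$ and large $h$, the variance $v$ is of order $|h|^{2-2\gamma}$. If $\gamma>1/2$, then $G=\infty$. If $\gamma\le1/2$, then $m\le C(v+\sqrt v)$ for $y\le1$. So there is a continuum of equilibria exactly when $\gamma>1/2$, although expected returns are constant and volatility is bounded.

## 4 Equilibria under linear price pressure

We now let the pressure depend on the market weights. Short sales are still allowed.

**Assumption 2.** The matrix $\sigma$ is constant and $b=\Lambda(\mu)(\pi-\mu)$. The matrix function $\Lambda$ is locally Lipschitz on $\Delta$, and $h^\top\Lambda(\mu)h>0$ for all $\mu\in\Delta$ and $h\in\mathbb H\setminus\{0\}$.

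### 4.1 A single sensitive state

Define
$$
\lambda(\mu)=\max_{h\in\mathbb H\setminus\{0\}}\frac{h^\top\Lambda(\mu)h}{h^\top\alpha h}.
$$

**Theorem 4.1.** *Let Assumption 2 hold.*

*(i) If $\sup_\Delta\lambda<1/2$, the index equilibrium is the only equilibrium.*

*(ii) If $\lambda(\mu^*)\ge1/2$ for some $\mu^*\in\Delta$, then every $p\in(0,1]$ is the cost of an equilibrium, for every initial state and every horizon.*

The state $\mu^*$ may be far away and the horizon short. The investors steer the market towards $\mu^*$, possibly at a loss, and recover there. For example, $b_i=\lambda_0(\pi_i/\mu_i-1)$ corresponds to $\Lambda=\lambda_0\operatorname{diag}(1/\mu_i)$. Then $\lambda(\mu)$ is unbounded, and (ii) applies for every $\lambda_0>0$.

### 4.2 Functionally generated equilibria and finite player games

Let $J(\mu)=\operatorname{diag}(\mu)-\mu\mu^\top$. Let $\mathbb Q_\mu$ be the law of the diffusion $d\mu=J(\mu)\sigma\,dW$ in $\Delta$, where $W$ is a Brownian motion. For an open set $\mathcal D\subset\Delta$ with exit time $\zeta$, put
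$$
u(\tau,\mu)=\mathbb Q_\mu(\zeta>\tau).
$$
By interior parabolic regularity and the support theorem, $u$ is smooth and positive on $(0,\infty)\times\mathcal D$. It solves
$$
\partial_\tau u=\tfrac12\operatorname{tr}(J\alpha J\,D^2u),\qquad u(0+,\cdot)=1\ \text{ on }\mathcal D.\tag{4.1}
$$
Consider the feedback holdings
$$
z^{\mathcal D}(t)=S(t)\,(u\mu+J\nabla u)(T-t,\mu(t))\,\mathbf 1_{\{t<\zeta\}}.
$$

In the $N$-player game, averages over $c$ become averages over $c_1,\dots,c_N$. We assume that $\bar e_N=\frac1N\sum_je^{c_j}$ satisfies $(1-\delta)\bar e_N<1$, and we put $\kappa_\ell=\delta e^{c_\ell}/(1-(1-\delta)\bar e_N)$.

A deviating player now changes both the drift and the benchmark. A profile of feedback rules meeting all targets is a *Nash equilibrium* if no player can meet his target from less initial capital while the others keep their rules. We allow every deviation for which (2.1) and (2.3) have a solution with $Y>0$.

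**Theorem 4.2.** *Let Assumption 2 hold. Let $\mathcal D\ni\mu(0)$ be open. Suppose that $\Lambda$ is bounded on $\mathcal D$ and that $h^\top\Lambda(\mu)h\ge\frac12h^\top\alpha h$ for all $\mu\in\mathcal D$ and $h\in\mathbb H$.*

*(i) The holdings $Z=\kappa z^{\mathcal D}$ define an equilibrium of cost $u(T,\mu(0))$. In it, $\mu(t)\in\mathcal D$ for all $t\in[0,T]$ almost surely.*

*(ii) For every $N\ge2$, the rules $\kappa_\ell z^{\mathcal D}$ form a Nash equilibrium with the same market $X$.*

For the CAPM with $\lambda\ge1/2$, every open set containing $\mu(0)$ qualifies. Taking $\mathcal D=\{\max_i\mu_i<1-\epsilon\}$ with small $\epsilon>0$ gives a diverse market in the sense of [4]. All these equilibria share equation (4.1) and differ in its domain.

## 5 Long-only investors

In this section all wealth processes have nonnegative holdings. Portfolios therefore lie in a compact set, as in [1].

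**Assumption 3.** The matrix $\sigma$ is constant and $b_i=\phi(\pi_i/\mu_i)$. The function $\phi:(0,\infty)\to\mathbb R$ is nondecreasing, locally Lipschitz and bounded above. We set $\phi(0)=\phi(0+)\in[-\infty,\infty)$.

**Theorem 5.1.** *Let Assumption 3 hold, with long-only investors.*

*(i) If $\phi(0)>-\infty$, the index equilibrium is the only equilibrium.*

*(ii) If $\phi(0)=-\infty$, the equilibria are exactly the collective strategies with $Y\le\kappa$ and $Y(T)=\kappa$. Every $p\in(0,1]$ is the cost of one.*

*(iii) Suppose that $r\phi(r)\to-\infty$ as $r\downarrow0$. For each $K>X_1(0)/X_2(0)$ there is a self-fulfilling equilibrium with $X_1<KX_2$ on $[0,T]$. Its holdings are smooth functions of $(t,X)$, each $Z_i$ is an Itô process with the same market price of risk as the stocks, and its cost is strictly increasing in $K$.*

A common price of risk for $X$ and $Z$ is part of the setup in [1, Section 2.3]. Part (iii) shows that multiplicity persists with this requirement, long-only portfolios and smooth feedback rules.

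## 6 Discussions

In each of the three models, the coefficients alone need not determine whether the market admits relative arbitrage. Above the threshold, an arbitrage-free equilibrium coexists with equilibria of arbitrarily small cost.

Three limitations remain. Theorem 4.1 leaves open the case in which $\sup\lambda=1/2$ is not attained. The equilibria that we construct for a prescribed cost are path dependent, and we obtain Markovian ones only in Theorems 4.2 and 5.1(iii). Finally, as in [1], the feedback is given in reduced form, so holdings are not limited by the supply of shares. We do not treat market clearing.

## Appendix A Proofs

Several constructions first define the system up to a stopping time. In that case the Girsanov density of $\mathbb P^0$ is stopped there as well. It remains positive, so almost sure statements transfer to $\mathbb P$.

### A.1 Mean field equilibrium

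*Proof of Proposition 3.1.* (a) Put $\varrho=(1-\delta)\bar e<1$. Minimal superhedges are unique and scale with the claim. Hence, in equilibrium, $V^c=e^c\bar V/\bar e$, and $\bar V$ is the minimal superhedge of
$$
\bar e\,\mathcal V(T)=(1-\varrho)\kappa S(T)+\varrho\bar V(T).
$$
Since $\sigma$ is invertible, wealth determines holdings, so $\bar V$ has holdings $Z$. The superhedging inequality gives $\bar V(T)\ge\kappa S(T)$.

If $V$ superhedges $\kappa S(T)$, then $(1-\varrho)V+\varrho\bar V$ superhedges $\bar e\,\mathcal V(T)$. Therefore $\bar V\le V$, and $\bar V$ is the minimal superhedge of $\kappa S(T)$.

Conversely, let $\bar V$ be this minimal superhedge. Comparison with $V=\kappa S$ gives $Y\le\kappa$ and $Y(T)=\kappa$. Thus $\bar e\,\mathcal V(T)=\kappa S(T)$, and $V^c=e^c\bar V/\bar e$ is an equilibrium.

(b) The supermartingale $LY$ has constant mean, so it is a martingale. If $U$ is a relative wealth on $[t,T]$ with $U(T)\ge\kappa$, then
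$$
L(t)U(t)\ge\kappa\,\mathbb E^0[L(T)\mid\mathcal F_t]=L(t)Y(t).\qquad\square
$$

*Proof of Theorem 3.2.* Write $\mathcal L^hf=m(y,h)f'+\frac12v(y,h)f''$.

**Part (i).** Suppose that $q=q_{a,\varepsilon}$ is integrable. By comparison, $q_{a',\varepsilon}\le q_{a,\varepsilon}$ on $(0,a']$ when $a'<a$, so we may assume $a<\kappa$. Being monotone and integrable, $q$ is finite, and it satisfies (3.1).

Put $F(y)=\int_y^aq$ for $y\le a$ and $F=0$ for $y\ge a$. Then $\Phi=F^2$ is bounded and has a locally absolutely continuous derivative. On $(0,a)$ we use the version $\Phi''=2q^2+2F\,G(\cdot,q)$, with the convention $0\cdot\infty=0$. Since $vG\ge2(qm-1)^+$, for every $h$ we have
$$
\mathcal L^h\Phi\ge q^2v-2F\min(qm,1).\tag{A.1}
$$

We claim that $\mathcal L^h\Phi\ge-C\Phi$, with $C$ independent of $y$ and $h$. On $[a,\infty)$ both sides vanish. On $(0,a/2]$ the claim follows from (A.1) and $F\ge\varepsilon a/2$.

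For $y\in[a/2,a]$, the set of $(y,h)$ with $v\le1$ is compact by Assumption 1. On it, $m\le|\sigma^{-1}b|\sqrt v\le C\sqrt v$. Off it, $1\le\sqrt v$. Thus $\min(qm,1)\le C_1\sqrt v$ for all $h$, and
$$
\mathcal L^h\Phi\ge\varepsilon^2v-2C_1F\sqrt v\ge-(C_1/\varepsilon)^2\Phi .
$$
This proves the claim.

Now take any equilibrium. By the Itô–Tanaka and occupation formulas, $e^{Ct}\Phi(Y(t))$ is a bounded, nonnegative $\mathbb P^0$-submartingale. It vanishes at $T$, since $Y(T)=\kappa>a$. Hence it vanishes identically, and $Y\ge a$.

It follows that $\kappa(Y-a)/(\kappa-a)$ is a nonnegative relative wealth with terminal value $\kappa$. Minimality gives $Y\le\kappa(Y-a)/(\kappa-a)$, which means $Y\ge\kappa$. So $Y\equiv\kappa$.

**Part (ii).** Fix $p<1$. We run successive trials, each of which tries to bring $Y$ to $\kappa$. Put
$$
y_1=Y(0)=p\kappa,\qquad\tau_j=2^{-j-1}T,\qquad R_j=j/\tau_j .
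$$

*Step 1: a Lyapunov function for trial $j$.* Suppose $y_j\in(0,\kappa)$ has been chosen. Take $\varepsilon>0$ with
$$
\varepsilon(\kappa+\kappa^2)\le\tfrac12\min(1,\tau_j/2),
$$
and let $a=y_j/2$. By (SF) and monotone convergence, there are $k$ and $y_{j+1}\in(0,a)$ such that $\int_{y_{j+1}}^aq^k_{a,\varepsilon}\ge1$.

Let $\chi$ be continuous with values in $[0,1]$, equal to $1$ on $(0,a]$ and to $0$ on $[y_j,\kappa]$. Solve $-w'=\chi\,G_k(y,w)$ with $w(\kappa)=\varepsilon$. Then $w=\varepsilon$ on $[y_j,\kappa]$ and $w\ge q^k_{a,\varepsilon}$ on $(0,a]$. The function
$$
F(y)=\int_y^\kappa\big(w(s)+\varepsilon s\big)\,ds
$$
is $C^2$, nonnegative and decreasing on $(0,\kappa]$. It satisfies
$$
F(y_j)\le\tfrac12\min(1,\tau_j/2),\qquad F(y_{j+1})\ge1,\tag{A.2}
$$
and
$$
\mathcal L^hF=-(w+\varepsilon y)\,m+\tfrac12v\,(\chi G_k-\varepsilon).
$$

At a point where $\chi G_k>0$, take a maximizer $h$ in the definition of $G_k$. Then $wm>1$ and
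$$
\mathcal L^hF\le-wm+\chi(wm-1)\le-1 .
$$
At every other point, Assumption 1 provides $h$ with $m\ge0$ and $v>\max(R_j,2/\varepsilon)$. Again $\mathcal L^hF\le-1$. The second case includes all $y\ge y_j$.

By continuity and compactness, $[y_{j+1},\kappa]$ has a finite cover by relatively open intervals, each carrying one vector $h$ such that, throughout the interval,
$$
\mathcal L^hF(y)\le-\tfrac12,\qquad v(y,h)\ge R_j\ \text{ if }y\ge y_j.\tag{A.3}
$$
Choose $d>0$ so that the closed $d$-neighbourhood in $[y_{j+1},\kappa]$ of each point lies in one of these intervals.

*Step 2: the strategy.* Let $\rho_0=0$. Trial $j$ starts at $\rho_{j-1}$ with $Y\in[y_j,\kappa)$. Select the first interval containing the $d$-neighbourhood of the current value of $Y$. Hold its vector $H=h$ until $Y$ has moved by $d$, and then select again. The trial ends at the time $\rho_j$ when $Y$ reaches $y_{j+1}$ or $\kappa$, or when time $\tau_j$ has elapsed.

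If $Y(\rho_j)=\kappa$, the trial succeeds. We then set $H=0$ until $T$, and $\rho_i=\rho_j$ for $i>j$. Otherwise trial $j+1$ begins.

Between switches, $(\log X,Y)$ solves an equation with bounded, locally Lipschitz coefficients. So there are finitely many switches in each trial, the solution is strong, and (A.3) holds along the path.

During trial $j$, the process $F(Y(t))+\frac12(t-\rho_{j-1})$ is a nonnegative $\mathbb P^0$-supermartingale. On failure its final value is at least $\min(1,\tau_j/2)$. By (A.2), the conditional probability of failure is at most $1/2$. Hence some trial succeeds almost surely, before time $\sum_j\tau_j=T/2$. Only finitely many trials occur on each path, so the integrability conditions hold. We have obtained a collective strategy with $Y(T)=\kappa$.

*Step 3: individual optimality.* The process $\sigma^{-1}b$ is bounded on $[0,\rho_j]$. Thus $d\mathbb Q_j=L(\rho_j)\,d\mathbb P^0$ is a probability measure under which $Y(\cdot\wedge\rho_j)$ is a martingale with values in $(0,\kappa]$. In particular, $\mathbb E^{\mathbb Q_j}\langle Y\rangle(\rho_j)\le\kappa^2$. Let
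$$
\rho_j'=\rho_j\wedge\inf\{t\ge\rho_{j-1}:Y(t)\notin(y_j,\kappa)\}.
$$
If $Y(\rho_j')\in(y_j,\kappa)$, then trial $j$ lasted its full time with $Y>y_j$. By (A.3), this forces $\langle Y\rangle(\rho_j)\ge R_j\tau_j=j$, an event of $\mathbb Q_j$-probability at most $\kappa^2/j$. Optional stopping at $\rho_j'$ gives
$$
Y(0)\le\kappa\,\mathbb Q_j\big(Y(\rho_j)=\kappa\big)+y_j+\kappa^3/j .
$$
After a success, $\sigma^{-1}b$ is constant. Therefore
$$
\mathbb Q_j\big(Y(\rho_j)=\kappa\big)=\mathbb E^0\big[L(T);\,Y(\rho_j)=\kappa\big]\le\mathbb E^0[L(T)].
$$
Since $y_j\to0$, we obtain $Y(0)\le\kappa\,\mathbb E^0[L(T)]$. Proposition 3.1(b) completes the proof. $\square$

### A.2 Linear price pressure

Write $\eta=\pi-\mu=H/Y$. Under Assumption 2,
$$
d\log Y=\big(\eta^\top\Lambda\eta-\tfrac12\eta^\top\alpha\eta\big)\,dt+\eta^\top\sigma\,dB^0.\tag{A.4}
$$

**Lemma A.1.** *Under Assumption 2, take any collective strategy. If a relative wealth $U$ satisfies $U\le C\min(1,Y)$ for a constant $C$, then $\mathbb E^0[L(T)U(T)]=U(0)$.*

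*Proof.* Let
$$
\rho_k=T\wedge\inf\{t:\langle\log Y\rangle(t)\ge k\ \text{ or }\ \min_i\mu_i(t)\le1/k\}.
$$
Almost surely, $\rho_k=T$ for large $k$. Since $\int_0^{\rho_k}|\sigma^{-1}b|^2dt$ is bounded, $d\mathbb Q_k=L(\rho_k)\,d\mathbb P^0$ is a probability measure. Under it, $U(\cdot\wedge\rho_k)$ is a bounded martingale. Using $U\le C\sqrt Y$ and $U\le C$, we get
$$
U(0)\le\mathbb E^0[L(T)U(T)]+C\,\mathbb E^{\mathbb Q_k}\big[\sqrt{Y(\rho_k)};\ \langle\log Y\rangle(\rho_k)=k\big]+C\,\mathbb Q_k\big(\min_i\mu_i(\rho_k)\le1/k\big).
$$
Up to $\rho_k$, the process $\sqrt Y\,e^{\langle\log Y\rangle/8}$ is a $\mathbb Q_k$-local martingale. So the second term is at most $C\sqrt{Y(0)}\,e^{-k/8}$. Also, under $\mathbb Q_k$, each stopped process $\log\mu_i$ has drift and volatility bounded independently of $k$. So the third term is $O(1/\log k)$.

Let $k\to\infty$. The reverse inequality holds because $LU$ is a supermartingale. $\square$

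Take $U=Y$ and apply Proposition 3.1(b). We conclude that, under Assumption 2, *every collective strategy with $Y\le\kappa$ and $Y(T)=\kappa$ is an equilibrium*.

*Proof of Theorem 4.1.* (i) Let $\gamma=1-2\sup\lambda>0$. By (A.4), $Y^\gamma$ is a $\mathbb P^0$-supermartingale. In equilibrium its terminal value is $\kappa^\gamma$. Hence $Y\ge\kappa$, and so $Y\equiv\kappa$.

(ii) Let $\Pi$ be the orthogonal projection onto $\mathbb H$, and put $D=\Pi(\log\mu-\log\mu^*)$. This is a smooth global coordinate on $\Delta$, and
$$
dD=A(\mu)\eta\,dt+O(1)\,dt+\Pi\sigma\,dB^0,\qquad A=\Pi\Lambda|_{\mathbb H}.
$$
The map $A$ is invertible by Assumption 2.

Fix $\tau>0$ and a compact set of initial states $(D,\log Y)$ with $Y\le\kappa$. We construct a trial of duration at most $\tau$, with bounded $\eta$ and $D$, that reaches $Y=\kappa$ with $\mathbb P^0$-probability at least $1/2$. The trial stops as soon as $Y=\kappa$. Choose $r\ge4$ with $|D|\le r/4$ on the compact set. A number $d\in(0,1)$ is chosen below, and the constants $C_i$ do not depend on it.

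*Phase 1: steering.* Use $\eta=-KA^{-1}D/|D|^2$ until $|D|\le d$. Abandon the trial if $|D|$ reaches $r$ or time $\tau/2$ elapses first. By Itô's formula, we can choose $K$, independently of $d$, so that on $\{0<|D|\le r\}$
$$
\text{drift of }|D|^2\le-2r^2/\tau,\qquad\text{drift of }\log|D|\le-|D|^{-2}.
$$
The first bound makes $|D|^2+2r^2t/\tau$ a supermartingale, so the trial is abandoned with probability at most $1/16$. The second gives $\mathbb E^0\int|D|^{-2}dt\le\log(r/d)$, where the integral is over this phase.

Since $|\eta|\le C_0/|D|$, equation (A.4) shows that the expected absolute change of $\log Y$ is at most $C_1\log(r/d)$. Hence, with probability at least $3/4$, the trial has already succeeded or the phase ends with
$$
|D|\le d,\qquad\log(\kappa/Y)\le C_2\log(r/d).\tag{A.5}
$$

*Phase 2: recovery.* Choose $h\in\mathbb H$ with $h^\top\alpha h=1$ and $h^\top\Lambda(\mu^*)h\ge1/2$. Use $\eta=Rh$ for time $1/(dR^2)$, and abandon the trial if $|D|$ reaches $2d$.

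Since $\Lambda$ is locally Lipschitz, the drift in (A.4) is at least $-C_3dR^2$. Its integral over any part of the phase is therefore at least $-C_3$. The martingale part is a Brownian motion run for time $1/d$, unless the trial stops earlier.

Choose $d$ so small that a Brownian motion exceeds $C_2\log(r/d)+C_3$ before time $1/d$ with probability at least $7/8$. With $d$ fixed, the maximal displacement of $D$ during this phase tends to zero in probability as $R\to\infty$. Choose $R$ so that abandonment has probability at most $1/8$ and the phase lasts at most $\tau/2$. From a state satisfying (A.5), success then has probability at least $3/4$. The whole trial succeeds with probability at least $9/16$.

Now start from $Y(0)=p\kappa$ and run trials with $\tau=2^{-j-1}T$, $j\ge1$. For each trial use the first compact set $\{|D|+|\log Y|\le i,\ Y\le\kappa\}$, $i\in\mathbb N$, that contains the current state. The feedback in each phase is locally Lipschitz, so the solution is strong, and $Y$ stays positive. Some trial succeeds almost surely, after which we set $H=0$. The resulting collective strategy has $Y\le\kappa=Y(T)$, so it is an equilibrium. $\square$

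*Proof of Theorem 4.2.* We use two facts.

First, if $W=B+\int f\,dt$ with $f$ progressively measurable and $\int_0^T|f|^2dt<\infty$ a.s., then the law of $W$ is absolutely continuous with respect to Wiener measure [19, Theorem 7.4]. Take $f=\sigma^{-1}\beta-\sigma^\top\mu$. In logarithmic coordinates, $\mu$ solves a Lipschitz equation with additive noise $W$. So in every market (2.1) with our constant $\sigma$, the law of $\mu$ on $[0,T]$ is absolutely continuous with respect to $\mathbb Q=\mathbb Q_{\mu(0)}$.

Second, under $\mathbb Q$ the process
$$
U(t)=u(T-t,\mu(t))\mathbf 1_{\{t<\zeta\}}=\mathbb Q(\zeta>T\mid\mathcal F_t)
$$
is a bounded martingale in a Brownian filtration. It is therefore continuous, has finite quadratic variation, and tends to $\mathbf 1_{\{\zeta>T\}}$ as $t\uparrow\zeta\wedge T$. By the first fact, these path properties hold in every such market. Equation (4.1) then shows that $SU$ is a wealth process with holdings $z^{\mathcal D}$.

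(i) Put $\eta=J\nabla\log u(T-t,\mu)$. Equation (2.1) with $b=\Lambda\eta$ has a strong solution until $(t,\mu)$ leaves all compact subsets of $[0,T)\times\mathcal D$. Call this time $\rho$. Before $\rho$, the process $Y=\kappa u(T-t,\mu)$ satisfies (A.4).

The drift in (A.4) is nonnegative and $\log Y\le\log\kappa$. So the local martingale part is bounded above. It therefore converges at $\rho$, and $\int_0^\rho|\eta|^2dt<\infty$. In particular, $Y$ has a positive limit at $\rho$.

Since $\Lambda$ is bounded on $\mathcal D$, we also have $\int_0^\rho|b|^2dt<\infty$. Extend the market to $[0,T]$ by setting $b=0$ after $\rho$. Then $\rho=\zeta\wedge T$, and the two facts show that the limit of $Y$ at $\rho$ is $\kappa\mathbf 1_{\{\zeta>T\}}$. This limit is positive, so $\zeta>T$ and $Y(T)=\kappa$. By Lemma A.1 and Proposition 3.1(b), we have an equilibrium.

(ii) The proposed profile has the same aggregate portfolio as in (i), and hence the same market. It gives $V^\ell(T)=\kappa_\ell S(T)$, which meets every target with equality.

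Suppose that player $\ell$ deviates to a wealth process $V$ that meets his target. In the resulting market, the other players still have wealth $\kappa_jSU$. On $\{\zeta>T\}$ the target reads
$$
V(T)\ge e^{c_\ell}\Big(\delta S(T)+\frac{1-\delta}N\Big[V(T)+\sum_{j\ne\ell}\kappa_jS(T)\Big]\Big).
$$
Since $(1-\delta)e^{c_\ell}/N<1$, this is equivalent to $V(T)\ge\kappa_\ell S(T)$. On the complementary event, $U(T)=0$. Thus $V(T)/S(T)\ge\kappa_\ell U(T)$ almost surely.

Because $N\ge2$, the new aggregate satisfies $Y\ge\frac1N\sum_{j\ne\ell}\kappa_jU$ with a positive coefficient. So Lemma A.1 applies to $U$ in the new market, and
$$
V(0)/S(0)\ge\kappa_\ell\,\mathbb E^0[L(T)U(T)]=\kappa_\ell\,u(T,\mu(0)).
$$
The deviation saves no capital. $\square$

### A.3 Long-only portfolios

*Proof of Theorem 5.1.* **Part (i).** Here $b$ is bounded, so $L$ is a martingale. In equilibrium,
$$
L(t)Y(t)\ge\kappa\,\mathbb E^0[L(T)\mid\mathcal F_t]=\kappa L(t).
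$$
Hence $Y\equiv\kappa$.

**Part (ii).** The conditions $Y\le\kappa=Y(T)$ are necessary by Proposition 3.1. To prove sufficiency, take a collective strategy satisfying them. Fix $\epsilon>0$ and put $\nu_i=(\phi(\epsilon)-b_i)^+$. Then $\beta+\nu$ is bounded. So there is a measure $\tilde{\mathbb P}\sim\mathbb P$, with a Brownian motion $\tilde B$, under which
$$
dX_i=X_i\big(-\nu_i\,dt+(\sigma\,d\tilde B)_i\big).
$$
Every long-only wealth process is a $\tilde{\mathbb P}$-supermartingale. Moreover $\tilde{\mathbb E}[\int_t^TX^\top\nu\,ds\mid\mathcal F_t]\le S(t)$.

Each $X_i$ is dominated by a geometric Brownian motion, and $|Z|\le\kappa S$. So the martingale part of $\bar V$ is a true martingale. If $\nu_i>0$, then $\pi_i<\epsilon\mu_i$, and hence $Z_i\le\kappa\epsilon X_i$. For any long-only $V$ on $[t,T]$ with $V(T)\ge\kappa S(T)$, we obtain
$$
\bar V(t)=\tilde{\mathbb E}\Big[\kappa S(T)+\int_t^TZ^\top\nu\,ds\ \Big|\ \mathcal F_t\Big]\le V(t)+\kappa\epsilon S(t).
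$$
Letting $\epsilon\downarrow0$ shows that $\bar V$ is the minimal superhedge.

It remains to attain a given cost $p<1$. Choose a function $\epsilon(\cdot):[0,T)\to(0,1/2]$, a step function on each compact subinterval, such that
$$
\phi(\epsilon(t))\le\phi(1)-\frac1{T-t}.
$$
Start from $Y(0)=p\kappa$ and select a stock $j$ of smallest weight, so that $\mu_j\le1/2$. With $\mathbf e_j$ the $j$th unit vector, hold
$$
\pi=\epsilon(t)\mu+(1-\epsilon(t))\,\mathbf e_j
$$
until $\mu_j=3/4$, and then select again. On compact subintervals of $[0,T)$, the coefficients are bounded and are locally Lipschitz between switches. So the solution is strong and has finitely many switches there.

Since $b_j\ge\phi(1)$ and $b_i=\phi(\epsilon(t))$ for $i\ne j$,
$$
(\pi-\mu)^\top b=(1-\epsilon(t))(1-\mu_j)\big(b_j-\phi(\epsilon(t))\big)\ge\frac1{8(T-t)}.
$$
By (2.2), the remaining drift and the volatility of $\log Y$ are bounded. Thus $Y$ reaches $\kappa$ strictly before $T$ almost surely. From then on, hold the index. This is an equilibrium of cost $p$.

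**Part (iii).** Let $s^2=\alpha_{11}-2\alpha_{12}+\alpha_{22}>0$. Let $g(\tau,\ell)$ be the probability that a Brownian motion with variance rate $s^2$ and drift $-s^2/2$, started at $\ell>0$, stays positive up to time $\tau$. It is strictly increasing in $\ell$ and solves $g_\tau=\frac{s^2}2(g_{\ell\ell}-g_\ell)$. On $\{x_1<Kx_2\}$ define $\ell=\log(Kx_2/x_1)$ and
$$
w(\tau,x)=\int_0^{x_1}g\big(\tau,\log(Kx_2/a)\big)\,da+x_2+\dots+x_n .
$$

For each $r\ge0$, the function $x_1g(\tau,\ell+r)$ solves
$$
\partial_\tau f=\tfrac12\sum_{i,j}\alpha_{ij}x_ix_j\,\partial_{ij}f.\tag{A.6}
$$
The integral in $w$ equals $\int_0^\infty x_1g(\tau,\ell+r)e^{-r}dr$, so $w$ also solves (A.6). So does each $x_i\partial_iw$, because $x_i\partial_i$ commutes with the operator in (A.6).

The function $w$ is homogeneous of degree one, tends to $S$ as $\tau\downarrow0$, and satisfies
$$
\frac S{1+K}\le w<S,\qquad\partial_1w=g,\qquad\partial_iw\ge1\quad(i\ge2).
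$$
Take $\bar V=\kappa w(T-t,X)$ and $Z_i=\kappa X_i\partial_iw(T-t,X)$. By (A.6), these holdings are self-financing, and each $Z_i$ is a constant plus a stochastic integral against $X$. Thus $Z_i$ has the same price of risk as the stocks. The holdings are long-only, and
$$
g\le\pi_1/\mu_1\le(1+K)g,\qquad\pi_i/\mu_i\ge1\quad(i\ge2).
$$
Hence $b$ is bounded as long as $\ell$ stays away from zero, and a strong solution exists until $\ell$ approaches zero. We show that this does not happen on $[0,T]$.

For a scalar Brownian motion $\hat B$,
$$
d\ell=\big(b_2-b_1+O(1)\big)\,dt+s\,d\hat B,\qquad b_2-b_1\ge\phi(1)-\phi\big((1+K)g\big).
$$
Fix $\tau_0>0$. For $\tau\ge\tau_0$ we have $g\le C\ell$, by comparison with driftless Brownian motion. The hypothesis $r\phi(r)\to-\infty$ then makes the drift of $\ell$ at least $s^2/\ell$ for small $\ell$. Consequently the nonnegative process $1/\ell$ has drift bounded above on $[0,T-\tau_0]$, and it cannot explode there. So $\ell>0$ on $[0,T)$.

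The drift of $\ell$ is also bounded below by a constant $-C$ on all of $[0,T)$, since $\phi$ is bounded above. Therefore
$$
\liminf_{t\uparrow T}\ell(t)\ \ge\ \sup_{t<T}\big\{s(\hat B(T)-\hat B(t))-C(T-t)\big\}\ >\ 0\quad\text{a.s.},
$$
by time reversal of $\hat B$. The solution extends to $T$, with $X_1<KX_2$ throughout and $Y\le\kappa=Y(T)$. By part (ii) it is an equilibrium. Its cost $w(T,X(0))/S(0)$ is less than one and is strictly increasing in $K$. $\square$

## References

[1] N. T. Yang and T. Ichiba, *Relative arbitrage opportunities in an extended mean field system*. arXiv:2311.02690.

[2] T. Ichiba and N. T. Yang, *Relative arbitrage opportunities with interactions among N investors*. arXiv:2006.15158.

[3] D. Fernholz and I. Karatzas, *On optimal arbitrage*. Annals of Applied Probability, 20:1179–1204, 2010.

[4] R. Fernholz, I. Karatzas and C. Kardaras, *Diversity and relative arbitrage in equity markets*. Finance and Stochastics, 9:1–27, 2005.

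[5] F. Delbaen and W. Schachermayer, *Arbitrage possibilities in Bessel processes and their relations to local martingales*. Probability Theory and Related Fields, 102:357–366, 1995.

[6] J. Osterrieder and T. Rheinländer, *Arbitrage opportunities in diverse markets via a non-equivalent measure change*. Annals of Finance, 2:287–301, 2006.

[7] J. Ruf and W. Runggaldier, *A systematic approach to constructing market models with arbitrage*. In Arbitrage, Credit and Informational Risks, World Scientific, 2014.

[8] H. N. Chau and P. Tankov, *Market models with optimal arbitrage*. SIAM Journal on Financial Mathematics, 6:66–85, 2015.

[9] J. Hugonnier, *Rational asset pricing bubbles and portfolio constraints*. Journal of Economic Theory, 147:2260–2302, 2012.

[10] D. Itkin, *Stochastic portfolio theory with price impact*. arXiv:2506.07993.

[11] J. Cvitanić and J. Ma, *Hedging options for a large investor and forward-backward SDE's*. Annals of Applied Probability, 6:370–398, 1996.

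[12] R. Jarrow, *Market manipulation, bubbles, corners, and short squeezes*. Journal of Financial and Quantitative Analysis, 27:311–336, 1992.

[13] D. Becherer, S. Hesse and L. Tangpi, *Super- and quadratic-hedging mean-field games as risk aversion limits of portfolio games*. arXiv:2612.00558.

[14] V. Pestien and W. Sudderth, *Continuous-time red and black: how to control a diffusion to a goal*. Mathematics of Operations Research, 10:599–611, 1985.

[15] D. Heath, S. Orey, V. Pestien and W. Sudderth, *Minimizing or maximizing the expected time to reach zero*. SIAM Journal on Control and Optimization, 25:195–205, 1987.

[16] W. Sudderth and A. Weerasinghe, *Controlling a process to a goal in finite time*. Mathematics of Operations Research, 14:400–409, 1989.

[17] U. Schmock, S. Shreve and U. Wystup, *Valuation of exotic options under shortselling constraints*. Finance and Stochastics, 6:143–172, 2002.

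[18] J. Cvitanić and I. Karatzas, *Hedging contingent claims with constrained portfolios*. Annals of Applied Probability, 3:652–681, 1993.

[19] R. Liptser and A. Shiryaev, *Statistics of Random Processes I: General Theory*. Second edition, Springer, 2001.
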